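# The Exact Cost of Label Noise in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction tunes a threshold from feedback on earlier predictions, and this feedback is often noisy. Xi et al. proved that a debiased update has coverage error $\mathcal O(T^{-1/2})$ under uniform label noise with a known rate. In this work, we determine the optimal error and relax both assumptions on the noise. For every known noise channel of full row rank and for adversarial data, the minimax root-mean-square coverage error among algorithms with sublinear regret is $(\sigma+o(1))T^{-1/2}$, where $\sigma^2$ is the value of an explicit convex program. Without full row rank, coverage and sublinear regret are incompatible. For uniform noise with rate $\epsilon$, we have $\sigma\le\sqrt\epsilon/(1-\epsilon)$, which replaces the earlier coefficient $(2-\epsilon)/(1-\epsilon)$. We also give an algorithm for uniform noise that uses neither the noise rate nor clean labels. It keeps the $T^{-1/2}$ rate whenever the true label rarely falls among the lowest-ranked labels, and we show that its dependence on how often this happens is unavoidable.

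## 1 Introduction

Conformal prediction turns the output of a classifier into a set that contains the true label with a prescribed frequency $1-\alpha$ [2]. In the online version, a threshold is raised after each miss and lowered after each success. With clean labels, this gives coverage error $\mathcal O(1/T)$ on every data sequence [3, 4].

With noisy labels, the learner no longer knows which predictions missed. Xi, Liu, Zeng, Sun and Wei [1] address this with the *robust pinball loss*. For uniform noise with a known rate $\epsilon$, their main result bounds the empirical coverage error, with probability $1-\delta$, by

$$\frac{2-\epsilon}{1-\epsilon}\sqrt{\frac{2\log(4/\delta)}{T}}+\mathcal O\Big(\frac1T\Big).\tag{1}$$

They note that (1) does not recover the clean rate at $\epsilon=0$, and they leave other noise models and unknown noise rates to future work. They give no lower bound. Later work on corrupted feedback [5] treats flipped coverage indicators and does not settle these questions for label noise.

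In this work, we show that a single number $\sigma$, depending only on the noise and on $\alpha$, governs the optimal error. The lower bound holds because an informative algorithm can control its number of misses only as accurately as that number can be estimated. A duality argument matches this bound with an update that works on adversarial data. For an unknown uniform rate, we learn the rate from noisy labels that land at the bottom of the classifier's ranking.

Our contributions are the following.

- We find the exact minimax constants for the empirical and expected coverage errors of [1] (Theorem 4.2). The noise may depend on the class, the instance and the time, provided it is known. To our knowledge, no lower bound was previously available for this problem.
- We prove finite-sample bounds with the optimal leading coefficient (Proposition 4.1). At the noise rates studied in [1], it is five to nine times smaller than in (1), and it vanishes as $\epsilon\to0$.
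- We give a guarantee for every data stream when the uniform noise rate is unknown (Theorem 4.4). Its two leading terms are optimal, one up to a constant and the other up to a logarithmic factor that does not grow with $T$ (Proposition 4.5).

## 2 Preliminary

**Online conformal prediction.** Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\alpha\in(0,1)$. Given a non-conformity score $\mathcal S$ and a threshold $\tau_t$, the prediction set in round $t$ is
$$C_t=\{y\in\mathcal Y:\mathcal S(X_t,y)\le\tau_t\}.$$
Write $S_t=\mathcal S(X_t,Y_t)$ and $e_t=\mathbf 1\{Y_t\notin C_t\}$. We use the same normalization as [1].

**Assumption 2.1.** Scores lie in $[0,1]$, and our update rules start from $\tau_1\in[0,1]$.

**Label noise.** A *channel* is a row-stochastic matrix $Q$ with $K$ rows and finitely many columns, none of them zero. The entry $Q(y,z)$ is the probability of observing $z$ when the true label is $y$. *Uniform noise* with rate $\epsilon\in[0,1)$ replaces the label, with probability $\epsilon$, by a uniform draw from $\mathcal Y$.

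Fix a finite family $\mathcal Q$ of channels. Round $t$ has three steps.

1. The learner chooses $\tau_t\in\mathbb R$ from its past observations, possibly at random.
2. The environment chooses $X_t$, $Y_t$ and $Q_t\in\mathcal Q$, possibly at random, knowing the whole past and $\tau_t$. Any score vector in $[0,1]^K$ may occur.
3. A fresh label $\tilde Y_t\sim Q_t(Y_t,\cdot)$ is drawn, and the learner observes $(X_t,Q_t,\tilde Y_t)$. In Section 4.3, the channel is not observed.

A strategy of the environment is called a *stream*. Let $\mathcal F_{t-1}$ and $\mathcal G_t$ be the complete histories after steps 1 and 2, respectively.

**Performance measures.** With $p_t=\mathbb E[e_t\mid\mathcal F_{t-1}]$, the empirical and expected coverage errors are
$$\mathrm{EmErr}(T)=\Big|\frac1T\sum_{t=1}^Te_t-\alpha\Big|,\qquad \mathrm{ExErr}(T)=\Big|\frac1T\sum_{t=1}^Tp_t-\alpha\Big|.$$
The conditioning in $p_t$ is the one used in the martingale arguments of [1].

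Coverage alone is trivial to achieve: a fixed schedule of empty and full sets has $\mathrm{EmErr}(T)\le1/T$. As in [1, 6], we exclude such rules through regret. For the pinball loss $l(\tau,s)=\alpha(\tau-s)_++(1-\alpha)(s-\tau)_+$, define the regret on the clean scores by
$$\mathrm{Reg}(T)=\sum_{t=1}^Tl(\tau_t,S_t)-\min_{\tau\in[0,1]}\sum_{t=1}^Tl(\tau,S_t).$$
An algorithm, which may know $T$, is *no-regret* if $\mathbb E\,\mathrm{Reg}(T)\le o(T)$ on every stream.

## 3 The unavoidable cost of label noise

A *corrector* is a family $h=(h_{Q,C})$ of real functions of the noisy label, indexed by $Q\in\mathcal Q$ and $C\subseteq\mathcal Y$, such that

$$\sum_zQ(y,z)\,h_{Q,C}(z)=\mathbf 1\{y\notin C\}\ \text{ for all }y,\qquad h_{Q,\mathcal Y}\equiv0,\qquad h_{Q,\emptyset}\equiv1.\tag{2}$$

A corrector exists exactly when every $Q\in\mathcal Q$ has rank $K$. In that case, put
$$V_h(Q,C,y)=\sum_zQ(y,z)\big(h_{Q,C}(z)-\mathbf 1\{y\notin C\}\big)^2$$
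and define

$$\sigma^2=\min_{h,\ \lambda\in\mathbb R}\ \max_{Q,C,y}\Big\{V_h(Q,C,y)-\lambda\big(\mathbf 1\{y\notin C\}-\alpha\big)\Big\},\qquad\bar\sigma^2=\sigma^2+\alpha(1-\alpha).\tag{3}$$

Taking $C=\mathcal Y$ and $C=\emptyset$ shows that the objective is at least $\max\{\lambda\alpha,-\lambda(1-\alpha)\}\ge0$. On a sublevel set this bounds $\lambda$, hence $V_h$, and hence $h$. The minimum is therefore attained.

Throughout, $\mathsf N$ is a standard normal variable. A *penalty* is a nondecreasing, lower semicontinuous function $\ell:[0,\infty)\to[0,\infty)$, such as $x$, $x^2$ or $\mathbf 1\{x>r\}$.

**Proposition 3.1.**

(a) *Suppose that every $Q\in\mathcal Q$ has rank $K$. For every no-regret algorithm and every penalty $\ell$,*
$$\liminf_{T\to\infty}\ \sup\ \mathbb E\,\ell\big(\sqrt T\,\mathrm{EmErr}(T)\big)\ge\mathbb E\,\ell(\sigma|\mathsf N|),$$
$$\liminf_{T\to\infty}\ \sup\ \mathbb E\,\ell\big(\sqrt T\,\mathrm{ExErr}(T)\big)\ge\mathbb E\,\ell(\bar\sigma|\mathsf N|),$$
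*where the suprema are over i.i.d. streams.*

(b) *If some $Q\in\mathcal Q$ has rank less than $K$, then no algorithm is no-regret and also satisfies $\mathbb E\,\mathrm{EmErr}(T)\to0$ on every i.i.d. stream.*

**Interpretation.** Appendix B.1 contains the proof. By (3), $\sigma=0$ forces $\lambda=0$ and $V_h\equiv0$, which means that the noisy label determines the true one. So the rate $T^{-1/2}$ is unavoidable as soon as two labels can produce the same observation.

**Proof sketch.** We construct streams on which a no-regret algorithm outputs the population-optimal set in all but $o(T)$ rounds. The effect of the other rounds can be estimated to within $o(\sqrt T)$. The algorithm thus yields an estimator of how many times the optimal set missed, and we bound the error of every such estimator from below. The dual of (3) supplies the hardest stream.

## 4 Method

### 4.1 Minimax corrected gradient

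Let $(h,\lambda)$ attain the minimum in (3). We update the threshold by

$$\tau_{t+1}=\tau_t+\eta_t(h_t-\alpha),\qquad h_t=h_{Q_t,C_t}(\tilde Y_t),\tag{4}$$

with deterministic learning rates $\eta_t>0$. By (2), $\alpha-h_t$ is an unbiased estimate of the clean pinball subgradient $\alpha-e_t$.

Unbiased corrections of this kind are standard [7, 8]. For uniform noise the corrector is unique:
$$h_{Q,C}(z)=\frac{\mathbf 1\{z\notin C\}-\epsilon(1-|C|/K)}{1-\epsilon}.$$
In that case (4) is exactly the robust pinball update of [1]. When a channel has more outputs than labels, as with several annotators or missing labels, there are many correctors and (3) selects among them.

The property of the minimizer that we use is

$$V_h(Q_t,C_t,Y_t)\le\sigma^2+\lambda(e_t-\alpha).\tag{5}$$

The variance may exceed $\sigma^2$ in individual rounds, but the total excess is at most $|\lambda|$ times the cumulative coverage error.

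### 4.2 Convergence with known noise

Let $b\ge1$ be the length of an interval that contains all values of $h$. With $\eta_0^{-1}=0$, put

$$D=1+b\max_{t\le T}\eta_t,\qquad B=D\sum_{t=1}^T\big|\eta_t^{-1}-\eta_{t-1}^{-1}\big|.\tag{6}$$

For nonincreasing learning rates, $B=D/\eta_T$.

**Proposition 4.1.** *Under Assumption 2.1, the update (4) satisfies the following for every stream, every $T$ and every $\delta\in(0,1)$.*

(a) *With probability at least $1-\delta$,*
$$\mathrm{EmErr}(T)\le\sigma\sqrt{\frac{2\log(2/\delta)}T}+\frac{2B+(3|\lambda|+b)\log(2/\delta)}T.$$
*Moreover, $\big(\mathbb E\,\mathrm{EmErr}(T)^2\big)^{1/2}\le\big(\sqrt{\sigma^2T+|\lambda|B}+B\big)/T$.*

(b) *Both bounds hold for $\mathrm{ExErr}(T)$ with $(\sigma,\lambda)$ replaced by $(\bar\sigma,\lambda+1-2\alpha)$.*

(c) *The unconditional miss probabilities satisfy $\big|\frac1T\sum_{t\le T}\mathbb P\{Y_t\notin C_t\}-\alpha\big|\le B/T$.*

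(d) *If $(\eta_t)$ is nonincreasing, then $\mathbb E\,\mathrm{Reg}(T)\le\frac{D^2}{2\eta_T}+\frac{b^2}2\sum_{t\le T}\eta_t+b\sqrt T$.*

**Proof sketch.** The update keeps $\sum_t(h_t-\alpha)$ within $B$ of zero. Hence the cumulative coverage error is controlled by the martingale $\sum_t(h_t-e_t)$. By (5), the variance of this martingale is in turn controlled by the coverage error. We combine the two facts by stopping the martingale when it first crosses a level (Appendix B.2).

Propositions 3.1 and 4.1 give our main result.

**Theorem 4.2.** *A no-regret algorithm with $\mathbb E\,\mathrm{EmErr}(T)\to0$ on every stream exists if and only if every $Q\in\mathcal Q$ has rank $K$. In that case, for any $\kappa\in(0,1/2)$, the update (4) with $\eta_t=t^{-\kappa}$ has expected regret $\mathcal O(T^{1-\kappa})$ and*
$$\lim_{T\to\infty}T\sup_{\text{streams}}\mathbb E\,\mathrm{EmErr}(T)^2=\sigma^2,\qquad\lim_{T\to\infty}T\sup_{\text{streams}}\mathbb E\,\mathrm{ExErr}(T)^2=\sigma^2+\alpha(1-\alpha).$$
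*For every no-regret algorithm, the corresponding lower limits are at least as large.*

*Proof.* For these learning rates, $B=\mathcal O(T^\kappa)=o(\sqrt T)$. Apply Proposition 4.1, and Proposition 3.1 with $\ell(x)=x^2$. ∎

**Remark 4.3.** In the setting of (1), we may take $\lambda=0$ and $b=(1+\epsilon)/(1-\epsilon)$, and $\sigma\le\sqrt\epsilon/(1-\epsilon)$ (Section 5). For a constant learning rate $\eta$, Proposition 4.1 gives, with probability at least $1-\delta$,
$$\mathrm{EmErr}(T)\le\frac1{1-\epsilon}\sqrt{\frac{2\epsilon\log(2/\delta)}T}+\frac{2/\eta+b\,(2+\log(2/\delta))}T.$$
This is $\mathcal O(1/T)$ whenever $\epsilon=\mathcal O(1/T)$, which closes the gap noted in [1]. Also, Proposition 3.1 with $\ell(x)=\mathbf 1\{x>r\}$ shows that no-regret algorithms cannot replace the coefficient $\sigma$ in Proposition 4.1(a) by a smaller one valid for all $\delta$.

### 4.3 Convergence with an unknown noise rate

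Now let the noise be uniform with a fixed rate $\epsilon$ that the learner does not know. Sort the labels by increasing score $\mathcal S(X_t,\cdot)$, breaking ties by index. Let $A_{t,j}$ consist of the last $j$ labels, which the classifier considers least plausible. Put
$$a_j=\frac jK,\qquad\Lambda_j=1+\log\frac1{a_j},\qquad\beta_j=\frac1T\sum_{t=1}^T\mathbb P\{Y_t\in A_{t,j}\}.$$

The noisy label falls in $A_{t,j}$ with average probability $\epsilon a_j+(1-\epsilon)\beta_j$. Dividing its frequency by $a_j$ therefore estimates $\epsilon$ with a nonnegative bias. Following the literature on mixture proportion estimation [9, 10], we minimize an upper confidence bound over $j$.

Split time into blocks $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\ge0$, and let $N_{k,j}=\#\{t\in I_k:\tilde Y_t\in A_{t,j}\}$. Let $\mathcal J$ be the set of powers of two in $[1,K]$. Set $\hat\epsilon_1=0$, and for $t\in I_{k+1}$ set
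$$\hat\epsilon_t=\min\Big\{1,\ \min_{j\in\mathcal J}U_{k,j}\Big\},\qquad U_{k,j}=\frac{\big(\sqrt{N_{k,j}}+\sqrt{2\log(1/a_j)}\big)^2}{a_j2^k}.$$
With $v_t=1-|C_t|/K$, the update is

$$\tau_{t+1}=\tau_t+\eta_tg_t,\qquad g_t=\mathbf 1\{\tilde Y_t\notin C_t\}-\alpha-\hat\epsilon_t(v_t-\alpha).\tag{7}$$

It does not use $\epsilon$, $T$ or the numbers $\beta_j$.

**Theorem 4.4.** *Let Assumption 2.1 hold, and let $(\eta_t)$ be nonincreasing with $\eta_1\le1$. Define*
$$\rho_T=\min_{1\le j\le K}\bigg\{\frac{\beta_j}{a_j}+\frac1{1-\epsilon}\sqrt{\frac{\epsilon\Lambda_j}{a_jT}}+\frac{\Lambda_j\log(2T)}{(1-\epsilon)a_jT}\bigg\}.$$
*There is an absolute constant $c_0$ such that, for every $\epsilon\in[0,1)$, every stream and every $T$, the update (7) satisfies*
$$\mathbb E\,\mathrm{EmErr}(T)\le c_0\rho_T+\frac3{(1-\epsilon)\eta_TT},\qquad\mathbb E\,\mathrm{Reg}(T)\le c_0T\rho_T+\frac{5/\eta_T+2\sum_{t\le T}\eta_t}{1-\epsilon}.$$

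**Interpretation.** Appendix B.3 contains the proof. Suppose that the true label lies in the bottom half of the ranking in $\mathcal O(\sqrt T)$ rounds in expectation. For fixed $\epsilon$ and $\eta_t=t^{-1/2}$, the coverage error is then $\mathcal O(T^{-1/2})$ and the regret is $\mathcal O(\sqrt T)$. Neither bound depends on $K$.

The first two terms of $\rho_T$ are both necessary.

**Proposition 4.5.** *Let $K\ge6$, $\alpha\le1/2$, $1\le j\le K/2$ and $\epsilon\in(0,1)$. Consider an algorithm that is not told the noise rate. Suppose that at rate $\epsilon$ it has $\mathbb E\,\mathrm{Reg}(T)\le o(T)$ on every i.i.d. stream with $\beta_j=0$.*

(a) *For every $\beta\in(0,\epsilon a_j]$, there are a noise rate in $[0,\epsilon)$ and an i.i.d. stream with $\beta_j=\beta$ on which*
$$\liminf_{T\to\infty}\mathbb E\,\mathrm{EmErr}(T)\ge\frac\beta{3a_j}.$$

(b) *With the supremum over i.i.d. streams with $\beta_j=0$ and over noise rates in any fixed neighborhood of $\epsilon$,*
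$$\liminf_{T\to\infty}\sqrt T\,\sup\,\mathbb E\,\mathrm{EmErr}(T)\ge\frac1{16(1-\epsilon)}\sqrt{\frac\epsilon{a_j}}.$$

The proof is in Appendix B.4. Part (a) matches Theorem 4.4 up to a constant, and part (b) matches it up to a constant times $\sqrt{\Lambda_j}$.

## 5 Examples

**Invertible transition matrices.** Suppose that every $Q\in\mathcal Q$ is square and invertible. The corrector is then unique, with $h_{Q,C}=Q^{-1}\mathbf 1_{\mathcal Y\setminus C}$. Since $h_{Q,\mathcal Y\setminus C}=1-h_{Q,C}$, the largest value of $V_h$ is attained both with $y\in C$ and with $y\notin C$. Hence $\lambda=0$ is optimal and
$$\sigma^2=\max_{Q,C,y}V_h(Q,C,y).$$

With this formula, Theorem 4.2 extends to every compact family of invertible matrices, so the noise may vary continuously with $X_t$. Indeed, the upper bound uses only (2), (5) and the boundedness of $h$, and the lower bound can be applied to a single maximizing $Q$.

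**Uniform noise.** The indicator $\mathbf 1\{\tilde Y\notin C\}$ differs from $\mathbf 1\{y\notin C\}$ with probability $\epsilon k/K$. Here $k=K-|C|$ if $y\in C$, and $k=|C|$ otherwise. Therefore
$$\sigma^2=\max_{0\le k\le K-1}\frac{(\epsilon k/K)(1-\epsilon k/K)}{(1-\epsilon)^2}\le\frac\epsilon{(1-\epsilon)^2}.$$
For $K=100$, the two leading coefficients compare as follows.

| Noise rate $\epsilon$ | 0 | 0.05 | 0.10 | 0.15 |
|---|---|---|---|---|
| Coefficient in (1) | 2.000 | 2.053 | 2.111 | 2.176 |
| Optimal coefficient $\sigma$ | 0 | 0.228 | 0.332 | 0.418 |

**Missing labels.** Suppose that the label is erased with probability $\epsilon$. If $h_{Q,C}$ takes the value $c$ at an erasure, then (2) determines its other values, and
$$V_h(Q,C,y)=\frac\epsilon{1-\epsilon}\big(\mathbf 1\{y\notin C\}-c\big)^2.$$
Choosing $c=\alpha$ for $C\ne\emptyset,\mathcal Y$ and $\lambda=\epsilon(1-2\alpha)/(1-\epsilon)$ gives the value $\alpha(1-\alpha)\epsilon/(1-\epsilon)$ in (3). Averaging the cases $y\notin C$ and $y\in C$ with weights $\alpha$ and $1-\alpha$ shows that no smaller value is possible. The importance-weighted update for intermittent feedback (see [11]) is therefore asymptotically minimax with the learning rates of Theorem 4.2.

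## 6 Conclusion

We determined the exact asymptotic coverage error of no-regret online conformal prediction under known label noise, together with the condition under which this error can vanish. For uniform noise, the result sharpens the main bound of [1] and shows that their update is optimal with suitable learning rates. We also showed that a uniform noise rate can be learned from the noisy stream itself, at a nearly optimal cost.

**Limitation.** The lower bounds are asymptotic and worst-case over score functions. For non-square channels, the program (3) has size exponential in $K$. Theorem 4.4 holds in expectation and requires uniform noise with a constant rate. Its error need not vanish if the true label often appears at every rank, as Proposition 4.5(a) shows. We report no experiments.

## A Related work

**Online conformal prediction.** Gradient updates with long-run coverage come from [3, 4], and pinball regret is studied in [6]. For clean labels, Liang, Ren and Chen [13] prove minimax bounds on training-conditional regret. Gui, Barber and Ma [12] show that coverage error $T^{-\beta}$ costs order $T^{\max\{1/2,\beta\}}$ disagreements with an oracle. With clean labels, every $\beta<1$ is thus available at sublinear cost. Proposition 3.1 shows that under label noise, sublinear regret permits only $\beta\le1/2$.

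**Noise-robust conformal prediction.** The closest work is [1]. Einbinder et al. [14] give conditions under which uncorrected methods over-cover. Offline corrections for general transition matrices appear in [15, 16]. Online methods also exist for privatized feedback [17] and for intermittent feedback [11]; the latter paper proves an analogue of Proposition 4.1(c). Wang et al. [5] learn the flips of a coverage indicator by playing empty and full sets. Under label noise, the coverage indicator of such a set is never corrupted, so it says nothing about the noise.

**Estimating hidden sums and mixture proportions.** Zhang [18] proves information bounds and a convolution theorem for sums of unobserved variables, building on Robbins' "u, v" method. Lemma C.2 is a variant of that Hájek–Le Cam argument, which we prove in the form needed here. Our additions are the reduction from no-regret algorithms to this estimation problem, and the duality that matches it with an adversarial upper bound. The estimator in Section 4.3 adapts the confidence-bound idea of [9, 10] to adversarial streams.

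## B Omitted proofs

### B.1 Proof for Proposition 3.1

All our lower bounds use *two-level streams*. Let $\omega=(J,Y,\tilde Y)$ take finitely many values, where the type $J$ determines a set $C^*\subseteq\mathcal Y$. Write $e^*=\mathbf 1\{Y\notin C^*\}$ and $O=(J,\tilde Y)$. Draw i.i.d. copies $\omega_t$ and, independently, i.i.d. variables $\xi_t$ uniform on $(0,1)$. Set
$$\mathcal S(X_t,y)=\tfrac12\big(\xi_t+\mathbf 1\{y\notin C_t^*\}\big).$$
The learner's observation in round $t$ is a function of $(O_t,\xi_t)$. Define
$$d_t=\min\{|\tau_t-\tfrac12|,\tfrac12\},\qquad n_T=\#\{t\le T:C_t\ne C_t^*\}.$$

**Lemma B.1.** *If $\mathbb Ee^*=\alpha$ and $\mathbb E\,\mathrm{Reg}(T)\le o(T)$ on a two-level stream, then $\mathbb En_T\le2\sum_{t\le T}\mathbb Ed_t=o(T)$.*

*Proof.* The clean score $S$ has density $2(1-\alpha)$ on $(0,\frac12)$ and $2\alpha$ on $(\frac12,1)$. The derivative of $\tau\mapsto\mathbb E\,l(\tau,S)$ is $\mathbb P\{S\le\tau\}-(1-\alpha)$. Integrating from $\frac12$, and using that $S_t$ is independent of $\tau_t$, gives
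$$\mathbb E\,\mathrm{Reg}(T)\ge\sum_t\mathbb E\big[l(\tau_t,S_t)-l(\tfrac12,S_t)\big]\ge\min\{\alpha,1-\alpha\}\sum_t\mathbb Ed_t^2.$$
By Cauchy–Schwarz, $\sum_t\mathbb Ed_t=o(T)$. Finally, $C_t\ne C_t^*$ requires $\xi_t>2\tau_t$ or $\xi_t\le2\tau_t-1$. Given $\tau_t$, this event has probability $2d_t$. ∎

**Lemma B.2.** *Let $P_\theta$, $|\theta|\le\theta_0$, be laws of $\omega$ with a common support, smooth in $\theta$, and let $s=\partial_\theta\log P_\theta|_{\theta=0}$. Suppose that under $P_0$ the hypotheses of Lemma B.1 hold, and that $\tilde Y$ is drawn from $Y$ through a rank-$K$ channel $Q_J$. Let $m=\mathbb E_0[e^*\mid O]$, and let $h$ be a function of $O$ with $\mathbb E_0[(h-e^*)s]=0$.*

(a) *If $\mathbb E_0[s\mid O]=h-m$, then for every penalty $\ell$,*
$$\liminf_{T\to\infty}\sup_{|\theta|\le\theta_0}\mathbb E_\theta\,\ell\big(\sqrt T\,\mathrm{EmErr}(T)\big)\ge\mathbb E\,\ell(\varsigma|\mathsf N|),\qquad\varsigma^2=\mathbb E_0(h-e^*)^2.$$

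(b) *If $\mathbb E_0[s\mid O]=h-\alpha$, the same holds for $\mathrm{ExErr}(T)$ with $\varsigma^2=\mathbb E_0(h-\alpha)^2$.*

*Proof.* We apply Lemma C.2, with $\zeta$ consisting of the $\xi_t$ and the learner's randomness.

(a) Fix any corrector $h^\circ$ for the channels $Q_J$, and put
$$H_t=h^\circ_{Q_{J_t},C_t}(\tilde Y_t)-h^\circ_{Q_{J_t},C_t^*}(\tilde Y_t).$$
Under $P_0$, the variables $H_t-(e_t-e_t^*)$ are bounded martingale differences that vanish when $C_t=C_t^*$. Their sum therefore has second moment $\mathcal O(\mathbb E_0n_T)=o(T)$. Hence
$$\frac1{\sqrt T}\sum_t(e_t-\alpha)=\frac1{\sqrt T}\sum_t\big(H_t+m(O_t)-\alpha\big)+\frac1{\sqrt T}\sum_t\big(e_t^*-m(O_t)\big)+o_{P_0}(1).$$
The first term on the right is a function of $(O_1,\dots,O_T,\zeta)$. Take $\varphi=e^*-m$ and $c=0$. Then $\mathbb E_0[\varphi\mid O]=0$ and
$$\mathbb E_0[\varphi s]=\mathbb E_0[(h-m)s]=\mathbb E_0(h-m)^2=I.$$
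Lemma C.2 gives the bound with variance $\mathbb E_0(e^*-m)^2+\mathbb E_0(h-m)^2$. This equals $\mathbb E_0(h-e^*)^2$, because $e^*-m$ is orthogonal to every function of $O$.

(b) Under $P_\theta$ we have $p_t=\pi_\theta(\tau_t)$, where $\pi_\theta(\tau)=P_\theta\{S>\tau\}$. Uniformly in $\tau$,
$$\pi_\theta(\tau)=\pi_0(\tau)+\theta\,\mathbb E_0[s\mathbf 1\{S>\tau\}]+\mathcal O(\theta^2).$$
At $\tau=\tau_t$, the coefficient of $\theta$ is within $2\|s\|_\infty d_t$ of $c=\mathbb E_0[se^*]$. By Lemma B.1, for each fixed $u$,
$$\frac1{\sqrt T}\sum_t\big(\pi_{u/\sqrt T}(\tau_t)-\alpha\big)=\frac1{\sqrt T}\sum_t\big(\pi_0(\tau_t)-\alpha\big)+cu+o_{P_0}(1).$$
Since $\mathbb E_0s=0$, we have $c=\mathbb E_0[s(h-\alpha)]=\mathbb E_0(h-\alpha)^2=I$. Apply Lemma C.2 with $\varphi=0$. ∎

*Proof of Proposition 3.1(a).*

**Step 1: a hard distribution.** Let the type be $J=(Q,C^*)$, and let $\mu$ range over the laws of $(J,Y)$. The function $\mathbb E_\mu[V_h-\lambda(e^*-\alpha)]$ is linear in $\mu$ on a compact simplex. It is convex and continuous in $(h,\lambda)$ on an affine space. Under these conditions, Sion's theorem [19] allows the two optimizations to be exchanged:
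$$\sigma^2=\max_\mu\inf_{h,\lambda}\mathbb E_\mu\big[V_h-\lambda(e^*-\alpha)\big]=\max_{\mu:\ \mathbb E_\mu e^*=\alpha}\ \inf_h\mathbb E_\mu V_h.$$
Let $\mu^*$ be a maximizer, and let $\mu^\circ$ be any law of full support with $\mathbb E_{\mu^\circ}e^*=\alpha$. Fix $\gamma\in(0,1)$ and put $\mu=(1-\gamma)\mu^*+\gamma\mu^\circ$. Since $V_h\ge0$, every corrector satisfies $\mathbb E_\mu V_h\ge(1-\gamma)\sigma^2$. Let $P_0$ draw $(J,Y)\sim\mu$ and then $\tilde Y\sim Q(Y,\cdot)$.

**Step 2: a hard direction.** View any corrector $h^\circ$ as a function of $O$. Let $h$ be its orthogonal projection in $L^2(P_0)$ onto the space of functions of the form $\mathbb E_0[f(J,Y)\mid O]$.

Then $\mathbb E_0[(h^\circ-h)f(J,Y)]=0$ for all $f$, so $\mathbb E_0[h\mid J,Y]=e^*$. Since $\mu$ has full support, this is the first condition in (2). The projection acts separately on each type and fixes constants, so the other two conditions hold as well. Thus $h$ is a corrector, and
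$$\mathbb E_0(h-e^*)^2\ge(1-\gamma)\sigma^2,\qquad\mathbb E_0(h-\alpha)^2=\mathbb E_0(h-e^*)^2+\alpha(1-\alpha)\ge(1-\gamma)\bar\sigma^2.$$

**Step 3: conclusion.** Write $h=\mathbb E_0[f(J,Y)\mid O]$, so that $\mathbb E_0f=\alpha$. Take $s=f-e^*$ for $\mathrm{EmErr}$ and $s=f-\alpha$ for $\mathrm{ExErr}$. For small $\theta$, the formula $P_\theta=(1+\theta s)P_0$ defines a law with the same support as $P_0$. Since $s$ depends only on $(J,Y)$, the channels are unchanged and $\mathbb E_0[(h-e^*)s]=0$. The two choices of $s$ satisfy the conditions of Lemma B.2(a) and (b), respectively. Apply that lemma and let $\gamma\to0$, using Fatou's lemma. ∎

*Proof of Proposition 3.1(b).* Suppose that $xQ=0$ for a row vector $x\ne0$. Since $Q$ is stochastic, the entries of $x$ sum to zero. Hence there are distinct label laws $p,p'$ with $pQ=p'Q$. Choose $C$ with $p(C)\ne p'(C)$, and let $\gamma=\min\{\alpha,1-\alpha\}$.

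Consider the following two-level stream with channel $Q$.

- With probability $\gamma$, take $C^*=C$ and $Y\sim p$.
- With probability $\alpha-\gamma(1-p(C))$, take $C^*=\emptyset$ and $Y=1$.
- Otherwise, take $C^*=\mathcal Y$ and $Y=1$.

Then $\mathbb Ee^*=\alpha$, so a no-regret algorithm has $\mathbb En_T=o(T)$ by Lemma B.1. Replacing $p$ by $p'$ does not change the law of the observations, and hence does not change the law of $n_T$. On the new stream,
$$\mathbb E\,\mathrm{EmErr}(T)\ge|\mathbb Ee^*-\alpha|-\mathbb En_T/T=\gamma|p(C)-p'(C)|-o(1).\qquad∎$$

### B.2 Proof for Proposition 4.1

If $\tau_t\ge1$, then $C_t=\mathcal Y$ and $h_t=0$. If $\tau_t<0$, then $C_t=\emptyset$ and $h_t=1$. So Lemma C.1 applies to $g_t=h_t-\alpha$. Put
$$Z_t=\sum_{i\le t}(e_i-\alpha),\qquad M_t=\sum_{i\le t}(h_i-e_i),\qquad W_t=\sum_{i\le t}V_h(Q_i,C_i,Y_i).$$
By (2), $\mathbb E[h_t\mid\mathcal G_t]=e_t$. Thus $M_t$ is a martingale with predictable variation $W_t$. Its increments are bounded by $b$, because $0$ and $1$ are among the values of $h$. Lemma C.1 and (5) give, for $t\le T$,

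$$|Z_t+M_t|\le B,\qquad W_t\le\sigma^2T+\lambda Z_t.\tag{8}$$

**Part (c).** Taking expectations in the first inequality gives $|\mathbb EZ_T|\le B$.

**Part (a).** By (8) and part (c), $\mathbb EM_T^2=\mathbb EW_T\le\sigma^2T+|\lambda|B$. Since $|Z_T|\le|M_T|+B$, the mean-square bound follows.

For the tail bound we use Freedman's inequality [20]. For a martingale with increments bounded by $b$ and predictable variation $W_t$, it states that
$$\mathbb P\{\exists t:\ |M_t|\ge x,\ W_t\le w\}\le2\exp\Big(-\frac{x^2}{2(w+bx/3)}\Big).$$
Let $L=\log(2/\delta)$, and choose
$$x=\sqrt{2L\big(\sigma^2T+|\lambda|(B+1)\big)}+2L\big(|\lambda|+b/3\big),\qquad w=\sigma^2T+|\lambda|(B+1+x).$$
Then $x^2\ge2L(w+bx/3)$.

Suppose that $t\le T$ is the first time at which $|M_t|\ge x$. By (8), $|Z_t|\le|Z_{t-1}|+1\le x+B+1$, and therefore $W_t\le w$. So such a time exists with probability at most $\delta$. If it does not exist, then
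$$|Z_T|\le B+x\le\sigma\sqrt{2LT}+(3|\lambda|+b)L+\frac{3B+1}2,$$
where we used $\sqrt{2L|\lambda|(B+1)}\le L|\lambda|+(B+1)/2$. Since $B\ge D/\eta_1\ge1$, the last term is at most $2B$.

**Part (b).** Replace $e_i$ by $p_i$ in $Z_t$ and $M_t$. The new $M_t$ is a martingale for $(\mathcal F_t)$, again with increments bounded by $b$. By (5) and the concavity of $p(1-p)$,
$$\mathbb E[(h_t-p_t)^2\mid\mathcal F_{t-1}]=\mathbb E[V_h(Q_t,C_t,Y_t)\mid\mathcal F_{t-1}]+p_t(1-p_t)\le\bar\sigma^2+(\lambda+1-2\alpha)(p_t-\alpha).$$
So (8) holds for the new martingale and its predictable variation, with the stated replacements. The proof of (a) applies unchanged.

**Part (d).** Since $\alpha-e_t$ is a subgradient of $l(\cdot,S_t)$ at $\tau_t$, every $\tau\in[0,1]$ satisfies
$$\sum_t\big(l(\tau_t,S_t)-l(\tau,S_t)\big)\le\sum_t(h_t-\alpha)(\tau-\tau_t)+\Big|\sum_t(h_t-e_t)\Big|+\sum_t(h_t-e_t)\tau_t.$$
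Lemma C.1 bounds the first term uniformly in $\tau$. The second has mean at most $b\sqrt T$, and the third has mean zero. ∎

### B.3 Proof for Theorem 4.4

**Step 1: reduction to the estimation error.** We have $g_t\in[-1,1]$. If $\tau_t\ge1$, then $g_t=-\alpha(1-\hat\epsilon_t)\le0$. If $\tau_t<0$, then $g_t=(1-\alpha)(1-\hat\epsilon_t)\ge0$. So Lemma C.1 applies with $b=2$ and $D\le3$.

Let $\nu_t=\mathbf 1\{\tilde Y_t\notin C_t\}-(1-\epsilon)e_t-\epsilon v_t$. Given $\mathcal G_t$, this variable has mean zero. Its conditional variance is at most $\epsilon$, because the indicator differs from $e_t$ with probability at most $\epsilon$. By (7),

$$(1-\epsilon)(e_t-\alpha)=g_t-\nu_t+(\hat\epsilon_t-\epsilon)(v_t-\alpha).\tag{9}$$

Write $\mathcal E=\sum_{t\le T}\mathbb E|\hat\epsilon_t-\epsilon|$. Summing (9) gives

$$(1-\epsilon)\,T\,\mathbb E\,\mathrm{EmErr}(T)\le3/\eta_T+\sqrt{\epsilon T}+\mathcal E.\tag{10}$$

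Multiplying (9) by $\tau-\tau_t\in[-3,3]$ and arguing as in part (d) above gives

$$(1-\epsilon)\,\mathbb E\,\mathrm{Reg}(T)\le\frac9{2\eta_T}+2\sum_t\eta_t+\sqrt{\epsilon T}+3\mathcal E.\tag{11}$$

Note that $\sqrt{\epsilon T}\le(1-\epsilon)T\rho_T$. It remains to bound $\mathcal E$ by an absolute constant times $(1-\epsilon)T\rho_T$.

**Step 2: one block.** Fix $k$ and $j\in\mathcal J$. Write $n=2^k$, $a=a_j$, $L=\log(1/a)$ and $\mu=\epsilon an$. Split $N_{k,j}=N'+N''$, where $N'$ counts the rounds in which the label was replaced and $N''$ counts the others.

In each round, a replacement occurs and lands in $A_{t,j}$ with conditional probability exactly $\epsilon a$. Hence $N'$ is binomial with mean $\mu$, whatever the stream. Also,
$$\mathbb EN''=(1-\epsilon)\sum_{t\in I_k}\mathbb P\{Y_t\in A_{t,j}\}.$$

*Underestimation.* Since $N_{k,j}\ge N'$,
$$an\,(\epsilon-U_{k,j})_+\le2\sqrt\mu\,\big(\sqrt\mu-\sqrt{N'}-\sqrt{2L}\big)_+.$$
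For $x\ge0$, the Chernoff bound gives
$$\mathbb P\{\sqrt\mu-\sqrt{N'}>x\}\le\mathbb P\{N'<\mu-x\sqrt\mu\}\le\exp(-x^2/2).$$
The integral of this tail over $x\ge\sqrt{2L}$ is at most $a\sqrt{\pi/2}$. Hence $\mathbb E(\epsilon-U_{k,j})_+\le\sqrt{2\pi\epsilon a_j/n}$. Summing this geometric series over $j\in\mathcal J$ gives

$$\mathbb E(\epsilon-\hat\epsilon_t)_+\le9\sqrt{\epsilon/n}\qquad(t\in I_{k+1}).\tag{12}$$

*Overestimation.* Expanding the square and using $2\sqrt{2LN''}\le2L+N''$ gives
$$an\,(U_{k,j}-\epsilon)_+\le|N'-\mu|+2\sqrt{2LN'}+2N''+4L.$$
The first two terms together have mean at most $(1+\sqrt{8L})\sqrt\mu\le3\sqrt{\mu\Lambda_j}$. Since $\hat\epsilon_t\le U_{k,j}$, combining this with (12) gives
$$\mathbb E|\hat\epsilon_t-\epsilon|\le12\sqrt{\frac{\epsilon\Lambda_j}{a_jn}}+\frac{2\,\mathbb EN''+4\Lambda_j}{a_jn}\qquad(t\in I_{k+1}).$$

**Step 3: all blocks.** The block $I_{k+1}$ has $2n$ rounds, and only indices with $2^{k+1}\le T$ contribute. There are at most $\log_2T$ such indices, and the sum of $2^{k/2}$ over them is at most $3\sqrt T$. The first round contributes at most $1$. Thus, for every $j\in\mathcal J$,
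$$\mathcal E\le1+72\sqrt{\frac{\epsilon\Lambda_jT}{a_j}}+\frac{4(1-\epsilon)T\beta_j}{a_j}+\frac{8\Lambda_j\log_2T}{a_j}.$$
For general $j$, let $j'$ be the largest power of two with $j'\le j$. Then $\beta_{j'}\le\beta_j$, $a_{j'}\ge a_j/2$ and $\Lambda_{j'}\le2\Lambda_j$. So $\mathcal E$ is at most an absolute constant times $(1-\epsilon)T\rho_T$. The theorem follows from (10) and (11). ∎

### B.4 Proof for Proposition 4.5

We use two-level streams with a single type and $C^*=\{1\}$. By the tie-breaking rule, $A_{t,j}=A=\{K-j+1,\dots,K\}$ in every round. Let the label law $r_0$ put mass $1-\alpha$ on label $1$ and spread mass $\alpha$ evenly over $\{2,\dots,K-j\}$. Let $P_0$ combine $r_0$ with noise rate $\epsilon$. Then $\beta_j=0$ and $\mathbb E_0e^*=\alpha$, so Lemma B.1 applies.

**Part (a).** Put $\gamma=\beta/a_j\le\epsilon$. Consider the label law $(1-\gamma)r_0+\gamma\,\mathrm{Unif}(\mathcal Y)$ with noise rate $(\epsilon-\gamma)/(1-\gamma)$. This stream has $\beta_j=\beta$. Its noisy labels have law $(1-\epsilon)r_0+\epsilon\,\mathrm{Unif}(\mathcal Y)$, as under $P_0$. Hence $\mathbb En_T=o(T)$ on this stream too. But now
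$$\mathbb Ee^*-\alpha=\gamma(1-1/K-\alpha)\ge\gamma/3.$$
The claim follows from $\mathbb E\,\mathrm{EmErr}(T)\ge|\mathbb Ee^*-\alpha|-\mathbb En_T/T$.

**Part (b).** Define $\psi(z)=\mathbf 1\{z\ne1\}-\alpha$ for $z\notin A$. On $A$, let $\psi$ equal the constant $\psi_A$ for which $\sum_z\psi(z)=0$. Then
$$|\psi_A|=\frac{(1-\alpha)(K-j-1)-\alpha}j\ge\frac{K/4-1}j\ge\frac1{12a_j}.$$
For every label law that vanishes on $A$ and every noise rate $\epsilon'$,

$$\mathbb E\,\psi(\tilde Y)=(1-\epsilon')(\mathbb Ee^*-\alpha).\tag{13}$$

Put $h=\alpha+\psi/(1-\epsilon)$ and $m=\mathbb E_0[e^*\mid\tilde Y]$. Both functions are constant on $A$ and have mean $\alpha$ under $P_0$. Let $q_0$ be the law of $\tilde Y$ under $P_0$, and define
$$q_\theta=q_0\big(1+\theta(h-m)\big),\qquad\epsilon_\theta=Kq_\theta(K),\qquad r_\theta=\frac{q_\theta-\epsilon_\theta/K}{1-\epsilon_\theta}.$$
For small $\theta$, $r_\theta$ is a label law that vanishes exactly on $A$, and $\epsilon_\theta$ is close to $\epsilon$. Let $P_\theta$ combine $r_\theta$ with noise rate $\epsilon_\theta$, and let $s=\partial_\theta\log P_\theta|_{\theta=0}$.

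The noisy label has law $q_\theta$ under $P_\theta$, so $\mathbb E_0[s\mid\tilde Y]=h-m$. By (13),
$$\mathbb E_\theta[h-e^*]=\frac{(\epsilon-\epsilon_\theta)(\mathbb E_\theta e^*-\alpha)}{1-\epsilon}=\mathcal O(\theta^2).$$
Differentiating at $\theta=0$ gives $\mathbb E_0[(h-e^*)s]=0$. Hence Lemma B.2(a) applies.

Under $P_0$, the event $\{\tilde Y\in A\}$ has probability $\epsilon a_j$, and $e^*$ has conditional mean $\alpha$ on it. By Jensen's inequality,
$$\varsigma^2=\mathbb E_0(h-e^*)^2\ge\frac{\epsilon a_j\psi_A^2}{(1-\epsilon)^2}\ge\frac\epsilon{144\,a_j(1-\epsilon)^2}.$$
Take $\ell(x)=x$ and use $\mathbb E|\mathsf N|=\sqrt{2/\pi}>3/4$. ∎

## C Helpful lemmas

The first lemma combines the summation argument of [4] with the regret analysis of [21].

**Lemma C.1.** *Let $\tau_1\in[0,1]$ and $\tau_{t+1}=\tau_t+\eta_tg_t$, where $g_t\in[-b_-,b_+]$ and $b_\pm\ge0$. Suppose that $g_t\le0$ when $\tau_t\ge1$, and $g_t\ge0$ when $\tau_t<0$. Define $D$ and $B$ by (6) with $b=b_-+b_+$. Then:*

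1. *The thresholds $\tau_1,\dots,\tau_{T+1}$ lie in an interval of length $D$ that contains $[0,1]$.*
2. *For every $t\le T$, $\big|\sum_{i\le t}g_i\big|\le B$.*
3. *If $(\eta_t)$ is nonincreasing and $\tau\in[0,1]$, then $\sum_{t\le T}g_t(\tau-\tau_t)\le\frac{D^2}{2\eta_T}+\frac{b^2}2\sum_{t\le T}\eta_t$.*

*Proof.* Let $\bar\eta=\max_{t\le T}\eta_t$. The threshold can rise only from below $1$, and it can fall only from $0$ or above. So it stays in $[-\bar\eta b_-,1+\bar\eta b_+]$, which proves the first claim. The second follows from the identity
$$\sum_{i\le t}g_i=\sum_{i\le t}(\eta_i^{-1}-\eta_{i-1}^{-1})(\tau_{t+1}-\tau_i).$$
For the third, write
$$g_t(\tau-\tau_t)=\frac{(\tau_t-\tau)^2-(\tau_{t+1}-\tau)^2}{2\eta_t}+\frac{\eta_tg_t^2}2,$$
and sum by parts using $(\tau_t-\tau)^2\le D^2$. ∎

**Lemma C.2.** *Let $P_\theta$, $|\theta|\le\theta_0$, be strictly positive laws on a finite set, smooth in $\theta$, with $s=\partial_\theta\log P_\theta|_{\theta=0}$. Let $\omega_1,\omega_2,\dots$ be i.i.d. from $P_\theta$, and let $\zeta$ be independent of them with a law that does not depend on $\theta$. Let $O$ be a function of $\omega$, and put $\bar s=\mathbb E_0[s\mid O]$ and $I=\mathbb E_0\bar s^2$.*

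*Let a function $\varphi$ and a number $c$ satisfy $\mathbb E_0[\varphi\mid O]=0$ and $c+\mathbb E_0[\varphi s]=I$. Suppose that $R_{T,u}$ are functions of $(\omega_1,\dots,\omega_T,\zeta)$ such that, for each fixed $u\in\mathbb R$,*
$$R_{T,u}=F_T+cu+\frac1{\sqrt T}\sum_{t\le T}\varphi(\omega_t)+o_{P_0}(1),$$
*where $F_T$ is a function of $(O_1,\dots,O_T,\zeta)$ alone. Then, for every penalty $\ell$,*
$$\liminf_{T\to\infty}\sup_{|u|\le\theta_0\sqrt T}\mathbb E_{u/\sqrt T}\,\ell(|R_{T,u}|)\ge\mathbb E\,\ell(\varsigma|\mathsf N|),\qquad\varsigma^2=\mathbb E_0\varphi^2+I.$$

*Proof.* Let $\mathcal R$ denote the left side, and pass to a subsequence along which it is a limit. Define
$$(\Delta_T,\Phi_T,\Gamma_T)=\frac1{\sqrt T}\sum_{t\le T}\big(\bar s,\ \varphi,\ s-\bar s\big)(\omega_t).$$

Under $P_0$, condition on all the $O_t$ and on $\zeta$. The summands of $(\Phi_T,\Gamma_T)$ are then independent, centered and bounded. Their average covariance matrix converges almost surely to the covariance matrix of $(\varphi,s-\bar s)$. By the Lindeberg theorem, the conditional law of $(\Phi_T,\Gamma_T)$ converges to that of a centered Gaussian pair $(\Phi,\Gamma)$ with this covariance. In particular, $\mathrm{Var}(\Phi)=\mathbb E_0\varphi^2$ and $\mathrm{Cov}(\Phi,\Gamma)=\mathbb E_0[\varphi s]$.

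Along a further subsequence, $(F_T,\Delta_T)$ converges in law in $[-\infty,\infty]\times\mathbb R$ to a pair $(F,\Delta)$ with $\Delta\sim\mathcal N(0,I)$. Since $(F_T,\Delta_T)$ is determined by the conditioning variables, all four variables converge jointly, and $(\Phi,\Gamma)$ is independent of $(F,\Delta)$.

Fix $u$. By Taylor expansion, the log-likelihood ratio of the sample under $P_{u/\sqrt T}$ against $P_0$ is
$$u(\Delta_T+\Gamma_T)-\tfrac12u^2\big(I+\mathbb E\Gamma^2\big)+o_{P_0}(1).$$
Set $\ell(\infty)=\sup\ell$. Change measure to $P_0$ and apply the portmanteau theorem for nonnegative lower semicontinuous functions. This gives
$$\begin{aligned}\mathcal R&\ge\mathbb E\Big[\exp\big(u\Delta-\tfrac12u^2I\big)\exp\big(u\Gamma-\tfrac12u^2\mathbb E\Gamma^2\big)\,\ell(|F+cu+\Phi|)\Big]\\&=\mathbb E\Big[\exp\big(u\Delta-\tfrac12u^2I\big)\,\ell(|F+Iu+\Phi|)\Big].\end{aligned}$$
The equality holds because exponential tilting by $u\Gamma$ shifts the mean of $\Phi$ by $u\,\mathbb E_0[\varphi s]=u(I-c)$.

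This bound holds for every $u$, so we may average it over $u\sim\mathcal N(0,1/\gamma)$ for any $\gamma>0$. Completing the square gives
$$\exp\big(u\Delta-\tfrac12u^2I\big)\,\mathcal N(0,1/\gamma)(du)=w(\Delta)\,\mathcal N\Big(\frac\Delta{I+\gamma},\frac1{I+\gamma}\Big)(du),$$
where $w\ge0$ and $\mathbb E\,w(\Delta)=1$.

Fix $(F,\Delta)$ and draw $u$ from the Gaussian law on the right. Then $F+Iu+\Phi$ is either infinite or Gaussian with variance
$$\varsigma_\gamma^2=\mathbb E_0\varphi^2+\frac{I^2}{I+\gamma}.$$
Among Gaussians with a given variance, the absolute value is stochastically smallest when the mean is zero. Hence $\mathcal R\ge\mathbb E\,\ell(\varsigma_\gamma|\mathsf N|)$. Letting $\gamma\to0$ and applying Fatou's lemma completes the proof. ∎
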